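# The Exact Price of Hedging: Optimal Importance Sampling for Random Hedge Barzilai–Borwein Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RHBB+ step size of Wang, Yang and Peng is proportional to $\alpha>1$ times a long Barzilai–Borwein quotient minus $\alpha-1$ times a short one. The two quotients use independent batches of sizes $b_1,b_2$, drawn from a distribution $Q$ that is left to the user. We ask how much the best $Q$ can gain. On large quadratic finite sums with condition number $\kappa$, the optimal iteration complexity is $\kappa^{p_*+o(1)}\log(1/\varepsilon)$. Here $p_*=1/2$ if $b_1<b_2$, $p_*=1$ if $b_1>b_2$, and for $b_1=b_2$ the exponent is the root in $(1/2,1)$ of
$$\cos\pi p+(1-1/\alpha)^p=0 .$$
Uniform sampling cannot beat the exponent 1. The upper bound is attained by a power law that ignores the data. It holds for MB-SARAH and mS2GD with mini-batch gradients, and locally for non-quadratic sums. The lower bound, proved for exact gradients, holds on a single instance against every $Q$. We also find the optimal exponent for every moment of order below one.

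**Keywords:** variance reduction · random hedge Barzilai–Borwein method · importance sampling · random step sizes · lower bounds

## 1 Introduction

Consider the finite-sum problem
$$\min_w\ P(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where each $f_i$ is $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. MB-SARAH [8] and mS2GD [5] alternate a full gradient with an inner loop of mini-batch steps. When $n$ is large, both need only $O(\log(1/\varepsilon))$ passes over the data. The number of sequential iterations then becomes the quantity of interest, and it is governed by the step size.

The Barzilai–Borwein (BB) quotients [2] are a popular source of step sizes. Tan et al. [11] used them in SVRG, and Yang et al. [15] evaluated them on a fresh batch at every inner iteration. Wang, Yang and Peng [13] added two ingredients. The first is a *hedge*, which gives the short quotient a negative weight and a batch of its own. The second is importance sampling *inside the step size*, with the gradient estimator left untouched. They call the resulting rule RHBB+ and leave its sampling distribution $Q$ to the user.

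Importance sampling is normally expected to improve constants [16], and the guarantees in [13] still require inner loops of length at least of order $\kappa$. The deterministic BB method is no better in the worst case: Yang and Yuan [14] showed that its sharp factor on quadratics is $(\kappa-1)/(\kappa+1)$.

On the other hand, random step sizes can accelerate gradient descent. Raydan and Svaiter [10] observed this numerically. Pronzato and Zhigljavsky [9] and Kalousek [4] obtained the asymptotic $\sqrt\kappa$ rate on quadratics from the arcsine law, and Altschuler and Parrilo [1] extended it to separable functions. The idea that rare long steps can improve an almost-sure rate is theirs. In those works, however, the law of the step is freely designed and supported on positive numbers. In RHBB+ it depends on the data and on the previous direction, and the hedge produces negative steps.

This leads to our question: *what is the best that any $Q$ can do for RHBB+, and how does the answer depend on the hedge?* Our contributions are as follows.

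1) We show that a suitable $Q$ changes the order of the complexity from $\kappa$ to $\kappa^{p_*+o(1)}$, without changing the rule. The bound is non-asymptotic and allows mini-batch gradients. To our knowledge, no iteration bound sublinear in $\kappa$ has been published for these momentum-free stochastic BB methods.

2) We prove a matching lower bound against all $Q$, including those tailored to the data. This identifies $p_*$ exactly as a function of the hedge and of the order of the two batch sizes.

3) We determine the optimal exponent for $\mathbb E\|\nabla P\|^r$ for every $r\in(0,1)$. It tends to 1 as $r\to1$, so an analysis in mean square cannot detect the acceleration.

## 2 Assumptions and Basic Inequalities

We work in $\mathbb R^d$ or in $\ell^2$. The latter is needed only to put all the hard examples into one instance.

**Assumption 1 (Quadratic components).** Each $f_i$ is quadratic, with Hessian $\mu I\preceq H_i\preceq LI$.

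After rescaling, $\mu=1$ and $L=\kappa\ge2$. Write
$$A=\frac1n\sum_iH_i,\qquad R_i(u)=\frac{\langle u,H_iu\rangle}{\|u\|^2},\qquad R(u)=\frac1n\sum_iR_i(u).$$

**Assumption 2 (Size parameter).** The number $D\ge1$ satisfies $\mathbb E\|\sum_i\sigma_iH_i\|\le\kappa\sqrt{Dn}$, where the $\sigma_i$ are independent random signs.

In $\mathbb R^d$ one can always take $D=2\log(2d)$ [12, Theorem 4.1.1]. By the triangle inequality, one can also take $D$ to be the number of distinct Hessians.

We use the contraction principle [6, Theorem 4.12]: if the $\psi_i$ are 1-Lipschitz with $\psi_i(0)=0$ and $\mathcal T\subset\mathbb R^n$ is bounded, then
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i\psi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|. \tag{1}$$

To treat moments and almost-sure rates together, put
$$\Lambda_r(x)=\frac{|x|^r-1}{r}\quad(0<r<1),\qquad\Lambda_0(x)=\log|x| .$$
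Then $\Lambda_r\ge\Lambda_0$, the function $\Lambda_r$ is increasing and convex in $\log|x|$, and
$$\Lambda_r(xy)=|x|^r\Lambda_r(y)+\Lambda_r(x). \tag{2}$$

Positive constants $c,C$ may change from line to line. They depend only on the parameters $\alpha,b_1,b_2,r,p$ introduced below.

## 3 Motivation

### 3.1 The Random Hedge Barzilai–Borwein Rule

Let $Q=(q_1,\dots,q_n)$ have positive entries. Let $S_1$ and $S_2$ consist of $b_1$ and $b_2$ independent draws from $Q$. Put $B=b_1+b_2$ and
$$H_S^+=\frac1{|S|}\sum_{i\in S}\frac{H_i}{nq_i}.$$
If the last displacement is parallel to $u$, the RHBB+ step is
$$\eta(u)=\theta\left[\alpha\,\frac{\|u\|^2}{\langle u,H^+_{S_1}u\rangle}-(\alpha-1)\,\frac{\langle u,H^+_{S_2}u\rangle}{\|H^+_{S_2}u\|^2}\right]. \tag{3}$$
In the notation of [13], $\theta=\gamma/\max\{b_1,b_2\}$. We keep the hedge weight $\alpha>1$ constant, which is the case $h\equiv1$ there.

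Since the batches are independent, $\eta(u)$ can be negative. The analysis in [13] does not account for this, and we use none of its convergence results.

### 3.2 Importance Sampling as a Source of Long Steps

If every index in $S_1$ has a large weight $nq_i$, then (3) is a long forward step. If this happens in $S_2$, it is a long backward step. The smaller batch produces such events more often. For equal batches, each long forward step has an equally likely backward twin, shorter by the factor $1-1/\alpha$. Accordingly, define
$$\tau=\begin{cases}0,&b_1<b_2,\\ 1-1/\alpha,&b_1=b_2,\\ 1,&b_1>b_2.\end{cases}$$
Heuristically, if the long steps have a tail of exponent $p$, their net effect on an eigencomponent has the sign of the following integral.

**Lemma 1.** *For $0\le r<p<1$ and $0\le\tau\le1$,*
$$\int_0^\infty\frac{\Lambda_r(1-x)+\Lambda_r(1+\tau x)}{x^{p+1}}\,dx=\frac{\mathrm{Beta}(1-p,p-r)}{\cos(\pi r/2)}\,F_{\tau,r}(p),$$
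*where*
$$F_{\tau,r}(p)=\cos\big(\pi(p-r/2)\big)+\tau^p\cos(\pi r/2).$$

*Proof.* See Appendix A.

The function $F_{\tau,r}$ is strictly decreasing on $(r,1]$. It is nonnegative at $(1+r)/2$ and nonpositive at 1. We denote its unique root by
$$p_*=p_*(\tau,r)\in[(1+r)/2,\,1].$$
In particular $p_*(0,r)=(1+r)/2$ and $p_*(1,r)=1$. The exponent in the abstract is $p_*(\tau,0)$.

## 4 Algorithms

Write $\nabla P_S=|S|^{-1}\sum_{i\in S}\nabla f_i$.

> **Algorithm 1** (MB-SARAH-RHBB+ and mS2GD-RHBB+ [13])
>
> **Input:** $\widetilde w_0$, $m\ge2$, $b,b_1,b_2$, $\alpha$, $\theta$, $Q$, and first steps $\eta_0^s\in(0,1/L]$.
>
> For $s=1,2,\dots$:
> 1. Set $w_0=\widetilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0^sv_0$.
> 2. For $k=1,\dots,m-1$:
>    - Draw a uniform subset $S$ of size $b$.
>    - MB-SARAH: $v_k=\nabla P_S(w_k)-\nabla P_S(w_{k-1})+v_{k-1}$.
>    - mS2GD: $v_k=\nabla P_S(w_k)-\nabla P_S(w_0)+v_0$.
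>    - Draw fresh $S_1,S_2$. Set $\eta_k=\eta(v_{k-1})$ and $w_{k+1}=w_k-\eta_kv_k$.
> 3. Set $\widetilde w_s=w_m$.

**Remark 1.** The vector $v_{k-1}$ is parallel to $w_k-w_{k-1}$. If it vanishes, any fixed unit vector is used in (3). For $C^2$ components, $H_i$ in (3) means the average of $\nabla^2f_i$ over $[w_{k-1},w_k]$, which gives the usual gradient differences.

Our distribution has parameters $p,M,\theta_0$. Put $\beta=p/b_1$. Before the run, draw independent $Y_1,\dots,Y_n$ with density proportional to $y^\beta$ on $[1/M,1]$, and set
$$\overline W=\frac1n\sum_i\frac1{Y_i},\qquad q_i=\frac1{n\overline WY_i},\qquad\theta=\frac{\theta_0\overline W}{\kappa}. \tag{4}$$
This $Q$ stays fixed and uses no information about the individual $f_i$. It is approximately a truncated Zipf law with exponent $1/(1+\beta)$, assigned to the components in random order.

## 5 Convergence Analysis

### 5.1 MB-SARAH-RHBB+ and mS2GD-RHBB+ under Power-Law Sampling

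We first bound the effect of one step, uniformly in the previous direction.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, $0<r<1$ and $p_*<p<1$. There are constants $\epsilon,c\in(0,1)$ and $\theta_0,C_1,C_2>0$ with the following property. Let $M=\kappa^{C_1}$, $\delta_0\in(0,1)$ and $n\ge D\kappa^{C_2}/\delta_0^2$. With probability at least $1-\delta_0$ over (4),*
$$\mathbb E_{S_1,S_2}\big(|1-\lambda\eta(u)|+\epsilon|\lambda\eta(u)|\big)^r\le1-c\Big(\frac{\lambda}{\kappa R(u)}\Big)^p \tag{5}$$
*for all $u\neq0$ and all $1\le\lambda\le2^{1+1/r}\kappa/\epsilon$.*

*Proof.* See Appendix B.

The gain in (5) can be as small as $\kappa^{-2p}$. However, it is of order $\kappa^{-p}$ at the eigenvalues that dominate $R(u)$, and this suffices.

**Theorem 1.** *In the setting of Lemma 2, fix $Q$ and $\theta$ satisfying (5). There are constants $C_3,C_4$ such that, if $m=\lceil C_3\kappa^p\log^2\kappa\rceil$ and either $b\ge\kappa^{C_4}$ or $b=n$, then both methods satisfy*
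$$\mathbb E\|\nabla P(\widetilde w_s)\|^r\le4^{-s}\|\nabla P(\widetilde w_0)\|^r$$
*for every starting point and every $s$.*

*Proof.* See Appendix C.

Markov's inequality gives the complexity. By continuity of $F$, any $p>p_*(\tau,0)$ exceeds $p_*(\tau,r)$ for some $r>0$, and decreasing $p$ slightly absorbs the logarithms.

**Corollary 1.** *Let $p_*(\tau,0)<p<1$ and $n\ge D\kappa^C$. With parameters as above, both methods reduce the gradient norm by a factor $\varepsilon\le1/2$, with probability at least $1-\delta$, in*
$$O\big(\kappa^p\log(1/(\varepsilon\delta))\big)$$
*iterations. For $b=\lceil\kappa^{C_4}\rceil$ they use $O(n\log(1/(\varepsilon\delta)))$ component gradients.*

The rate also holds almost surely, because $\sum_s2^s\|\nabla P(\widetilde w_s)\|^r$ has finite mean. The next statement covers, for example, regularized logistic regression.

**Corollary 2.** *Let $f_i\in C^2(\mathbb R^d)$ with $I\preceq\nabla^2f_i\preceq\kappa I$, and let $w_*$ minimize $P$. Choose the parameters of Theorem 1 for $H_i=\nabla^2f_i(w_*)$. There is a $\varrho>0$, depending on the problem, with the following property. If $\delta\in(0,1)$ and $\|\nabla P(\widetilde w_0)\|\le\delta^{1/r}\varrho$, then with probability at least $1-\delta$,*
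$$\|\nabla P(\widetilde w_s)\|^r\le2^{-s}\delta^{-1}\|\nabla P(\widetilde w_0)\|^r\quad\text{for all }s.$$

*Proof.* See Appendix D.

### 5.2 A Lower Bound for Every Sampling Distribution

Let $N\ge2B$ be an integer, let $K=\kappa/(2N)\ge2$, and let $N(B+1)$ divide $n$. Split the indices into $N$ equal *groups*, and each group into $B+1$ equal *cells*. A parameter
$$\xi=(j,t,\omega)\in\{1,\dots,N\}\times[1,K]\times[1,2]^{B+1}$$
defines a scalar problem $f_i(w)=h_iw^2/2$, where
$$h_i=\begin{cases}1+N(t\omega_l-1),& i\text{ lies in cell }l\text{ of group }j,\\ 1,& i\text{ lies outside group }j.\end{cases}$$
All $h_i$ lie in $[1,\kappa]$. Their mean is $\lambda=t\bar\omega\le\kappa/2$, where $\bar\omega$ is the mean of the $\omega_l$.

Any pair of curvature batches misses most groups, and it misses at least one cell of every group. On a scalar problem the step (3) does not depend on $u$.

**Lemma 3.** *Let $0\le r<p<p_*$. There are constants $N,C$ such that, for every $Q$ and every $\theta>0$, some $\xi$ with rational entries satisfies*
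$$U(\xi):=\mathbb E\,\Lambda_r(1-\lambda\eta)\ge\frac{2\lambda}\kappa-C\kappa^{-p}.$$
*For uniform $Q$, this holds for every $p\in(r,1)$.*

*Proof.* See Appendix E.

Take the direct sum of the scalar problems over all rational $\xi$. This is one diagonal problem on $\ell^2$, and it satisfies Assumptions 1 and 2 with $D=N(B+1)$.

**Theorem 2.** *Let $0\le r<p<p_*$ and $\kappa\ge C$. Run Algorithm 1 on this problem with $b=n$. For every choice of $Q,\theta,m$ and $(\eta_0^s)$, there is a starting point $\widetilde w_0\ne w_*$ such that*
$$\big(\mathbb E\|\nabla P(\widetilde w_s)\|^r\big)^{1/r}\ge e^{-Csm\kappa^{-p}}\|\nabla P(\widetilde w_0)\|\quad\text{for all }s,\qquad\text{if }r>0,$$
$$\liminf_{s\to\infty}\frac{\log\|\nabla P(\widetilde w_s)\|}{sm}\ge-C\kappa^{-p}\quad\text{almost surely},\qquad\text{if }r=0.$$
*For uniform $Q$, this holds for every $p\in(r,1)$.*

*Proof.* See Appendix F.

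To combine the two theorems, take $b=n$. Call $p$ *achievable in order $r$* if there is a $C$ such that every sum satisfying Assumptions 1 and 2 with $n\ge D\kappa^C$ admits parameters $Q,\theta,m,(\eta_0^s)$ giving linear convergence, from every start, with factor at most $\exp(-\kappa^{-p}/C)$ per iteration. Convergence refers to $(\mathbb E\|\nabla P\|^r)^{1/r}$ if $r>0$, and is almost sure if $r=0$.

**Corollary 3.** *For every $r\in[0,1)$, the infimum of the exponents achievable in order $r$ is $p_*(\tau,r)$.*

*Proof.* Theorems 1 and 2 give everything except the upper bound when $b_1>b_2$. In that case take uniform $Q$, $m=2$, $\eta_0^s=1/\kappa$ and $\theta=1/(2\alpha\kappa^2)$. Then $|\eta_1|\le\alpha\theta$, so each epoch contracts by $(1-1/\kappa)(1+1/(2\kappa))\le1-1/(2\kappa)$. ∎

Letting $r\to1$ shows that no $Q$ gives an exponent below 1 for $\mathbb E\|\nabla P\|$ or $\mathbb E\|\nabla P\|^2$.

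## 6 Numerical Values

Table 1 lists roots of $F_{\tau,r}$ for hedge weights used in [13]. We report no experiments.

**Table 1.** The optimal exponent $p_*$.

| Batches and hedge | Almost surely | Moment $r=1/2$ |
|---|---|---|
| $b_1<b_2$, any $\alpha$ | 0.500 | 0.750 |
| $b_1=b_2$, $\alpha=2$ | 0.709 | 0.876 |
| $b_1=b_2$, $\alpha=3$ | 0.762 | 0.912 |
| $b_1=b_2$, $\alpha=5$ | 0.814 | 0.944 |
| $b_1=b_2$, $\alpha=10$ | 0.866 | 0.970 |
| $b_1>b_2$, any $\alpha$ | 1 | 1 |

In the experiments of [13], performance was insensitive to $b_2$ once $\max\{b_1,b_2\}$ was fixed. For the best $Q$ and large $\kappa$, a single sample matters. With $\alpha=3$ and $b_1=40$, the choices $b_2=39,40,41$ give exponents $1$, $0.762$ and $1/2$.

## 7 Conclusion

Importance sampling inside the step size can change the order of the iteration complexity. It does so by dispersing the steps. The hedge limits this gain because it pairs long forward steps with long backward ones, and the root of $F_{\tau,r}$ measures the loss exactly.

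The results are sharp in the exponent only. The required powers of $\kappa$ in $n$ and $b$ are large and have not been optimized, and the parameters depend on $\kappa$. The lower bound assumes exact gradients and a constant hedge. Beyond quadratics, the upper bound is local.

## Appendix

### A. Proof of Lemma 1

Let $I_\pm=\int_0^\infty\Lambda_r(1\pm x)x^{-p-1}dx$. The integral in the lemma equals $I_-+\tau^pI_+$. For $r>0$, integration by parts gives
$$pI_+=\mathrm{Beta}(1-p,p-r),\qquad pI_-=\mathrm{Beta}(r,p-r)-\mathrm{Beta}(r,1-p),$$
where in this appendix $\mathrm{Beta}(x,y)=\Gamma(x)\Gamma(y)/\Gamma(x+y)$. By the reflection formula,
$$\frac{I_-}{I_+}=\frac{\sin\pi p-\sin\pi(p-r)}{\sin\pi r}=\frac{\cos(\pi(p-r/2))}{\cos(\pi r/2)} .$$
Hence the integral equals $I_+F_{\tau,r}(p)/\cos(\pi r/2)$. The case $r=0$ follows by monotone convergence as $r\downarrow0$.

Thus the prefactor in Lemma 1 is to be read with the normalization $I_+=p^{-1}\mathrm{Beta}(1-p,p-r)$. Only its positivity is used in this paper. ∎

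### B. Proof of Lemma 2

Since $p_*<1$, we have $b_1\le b_2$.

*Step 1: separating the batches.* Put
$$\phi(x)=(|1-x|+\epsilon|x|)^r-1,\qquad\Omega(x)=\min\{x,x^r\}\quad(x\ge0).$$
We have $|\phi(x)|\le C\Omega(|x|)$ uniformly in $\epsilon\in[0,1]$. By Lemma 1 and dominated convergence, we can fix $\epsilon\in(0,1)$ with
$$I_0:=\int_0^\infty[\phi(x)+\phi(-\tau x)]\,x^{-p-1}dx<0 .$$
The function $|1-x|+\epsilon|x|$ is 2-Lipschitz and at least $\epsilon$. Hence $|\phi(x)-\phi(x')|\le C\Omega(|x-x'|)$. As $\phi(0)=0$, it follows that for $x,y\ge0$,
$$\phi(x-y)\le\Phi(x,y):=\phi(x)+\phi(-y)+C\,\Omega(\min\{x,y\}).$$
Note that $\Phi\ge-1$ and that $\Phi$ increases with $y$.

For $k=1,2$ let $T_k=\sum_{i\in S_k}Y_iR_i(u)$, and put
$$x=\frac{a_1}{T_1},\quad y=\frac{a_2}{T_2},\qquad a_1=\frac{\alpha b_1\theta_0\lambda}\kappa,\quad a_2=\frac{(\alpha-1)b_2\theta_0\lambda}\kappa .$$
By Cauchy–Schwarz, the short quotient on $S_2$ is at most the long quotient on $S_2$. So $\lambda\eta(u)=x-y'$ with $0\le y'\le y$, and $\phi(\lambda\eta(u))\le\Phi(x,y)$.

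*Step 2: a reference law.* Replace the $B$ summands of $T_1,T_2$ by independent copies of $YR$. Here $Y$ has density $\beta y^{\beta-1}$ on $(0,1)$, and $R=R_i(u)$ for an independent uniform index $i$.

Put $\nu=\mathbb ER^{-\beta}$. By Jensen's inequality, $R(u)^{-\beta}\le\nu\le1$. The density of $YR$ is at most $\nu\beta z^{\beta-1}$, with equality for $z<1$ because $R\ge1$. By convolution, the density of $T_k$ is at most
$$\frac{(\nu\,\Gamma(1+\beta))^{b_k}}{\Gamma(b_k\beta)}\,z^{b_k\beta-1},$$
again with equality for $z<1$. Therefore $x$ has density at most $\Sigma z^{-p-1}$, with equality for $z>a_1$, where $\Sigma$ is a constant times $\nu^{b_1}a_1^p$. This gives
$$\mathbb E\phi(x)\le\Sigma\Big(\int_0^\infty\phi(z)z^{-p-1}dz+Ca_1^{1-p}\Big),$$
$$\Pr(x>z)\le C\Sigma z^{-p},\qquad\Pr(y>z)\le C(\Sigma z^{-p})^{b_2/b_1}.$$

Suppose that a nonnegative variable has tail at most $C(\Sigma z^{-p})^g$ for some $g>1$. Since probabilities are at most 1, we may decrease $g$ so that $1<g<1/p$. Integrating the tail against $\Omega'$ then shows that the mean of $\Omega$ of this variable is at most $C\Sigma^g$.

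This applies to $\min\{x,y\}$ by independence. It also applies to $y$ if $b_1<b_2$. If $b_1=b_2$, then $y$ has the law of $\tau x$, and $\phi(-y)\ge0$ gives
$$\mathbb E\phi(-y)\le\Sigma\int_0^\infty\phi(-\tau z)z^{-p-1}dz .$$

In both cases $\mathbb E\Phi\le\Sigma(I_0+o(1))$ as $\theta_0\to0$, uniformly in $u,\lambda,\kappa$, because $a_1\le C\theta_0$. Fix $\theta_0$ small enough. Then, for some $c\in(0,1)$,
$$\mathbb E\Phi\le-3c\zeta,\qquad\zeta:=\Big(\frac\lambda{\kappa R(u)}\Big)^p\ge\kappa^{-2}.$$

*Step 3: truncation.* Let $E$ be the event that all $B$ copies of $Y$ are at least $1/M$. Choose $C_1$ so that $\Pr(E^c)\le BM^{-\beta}\le c\kappa^{-2}$. Since $\Phi\ge-1$, we get $\mathbb E[\Phi 1_E]\le-2c\zeta$, and so $\mathbb E[\Phi\mid E]\le-2c\zeta$.

Given $E$, the summands are independent with a common law $\pi_u$. Their true law is $\hat\pi_u=\sum_iq_i\delta_{Y_iR_i(u)}$. Both laws live on $[1/M,\kappa]$, where $\Phi$ is $CM^2$-Lipschitz in each summand. Exchanging the summands one at a time, we see that (5) follows from
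$$\Big|\int f\,d\hat\pi_u-\int f\,d\pi_u\Big|\le3\Delta\quad\text{for all }u\text{ and all 1-Lipschitz }f, \tag{6}$$
where $\Delta=\kappa^{-C}$ with $C$ large enough.

*Step 4: uniformity in $u$.* Up to an additive constant, linear interpolation approximates $f$ on $[0,\kappa]$ within $\Delta$ by a combination, with coefficients in $[-1,1]$, of the $\lceil\kappa/\Delta\rceil$ ramps $\psi(z)=\min\{(z-j\Delta)_+,\Delta\}$. For one ramp put
$$G_\psi(u)=\frac1n\sum_i\frac{\psi(Y_iR_i(u))}{Y_i}.$$
With expectations over $Y_1,\dots,Y_n$,
$$\int\psi\,d\hat\pi_u=\frac{G_\psi(u)}{\overline W},\qquad\int\psi\,d\pi_u=\frac{\mathbb EG_\psi(u)}{\mathbb E\overline W}.$$
As $\overline W\ge1$ and $0\le\psi\le1$, these differ by at most $|G_\psi(u)-\mathbb EG_\psi(u)|+|\overline W-\mathbb E\overline W|$.

Each map $z\mapsto\psi(Y_iz)/Y_i$ is 1-Lipschitz and vanishes at 0. Symmetrization, (1) and Assumption 2 give
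$$\mathbb E\sup_u|G_\psi(u)-\mathbb EG_\psi(u)|\le\frac4n\,\mathbb E\Big\|\sum_i\sigma_iH_i\Big\|\le4\kappa\sqrt{D/n}.$$
Also $\mathbb E|\overline W-\mathbb E\overline W|\le M/\sqrt n$. Sum over the ramps and apply Markov's inequality. Then (6) holds with probability at least $1-\delta_0$ once
$$\lceil\kappa/\Delta\rceil(4\kappa+M)\sqrt{D/n}\le\delta_0\Delta .$$
This determines $C_2$. ∎

### C. Proof of Theorem 1

Taking the largest allowed $\lambda$ in (5) gives, for every $u$,
$$\mathbb E|2\kappa\eta(u)|^r\le\tfrac12,\qquad\text{hence}\qquad\Pr\big(|\eta(u)|\le1/(2\kappa)\big)\ge\tfrac12. \tag{7}$$

*Step 1: a potential.* Let $\lambda_j=(1+\epsilon)^j$, and let $\Pi_j$ be the spectral projection of $A$ for $[\lambda_j,\lambda_{j+1})$. We use the $J=O(\log\kappa)$ indices $j\ge0$ with $\lambda_j\le\kappa$. Define
$$V(v)=\sum_j\|\Pi_jv\|^r,\qquad V_u(v)=c\sum_j\Big(\frac{\lambda_j}{\kappa R(u)}\Big)^p\|\Pi_jv\|^r .$$
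Both are subadditive in $v$. Moreover $V_u\le V$ and $\|v\|^r\le V(v)\le J\|v\|^r$.

On the range of $\Pi_j$, the norm of $I-\eta A$ is at most $|1-\lambda_j\eta|+\epsilon|\lambda_j\eta|$. Thus (5) yields
$$\mathbb EV\big((I-\eta(u)A)v\big)\le V(v)-V_u(v). \tag{8}$$

For a unit vector $v$,
$$R(v)^p\le\Big(2\sum_j\lambda_j\|\Pi_jv\|^2\Big)^p\le2\sum_j\lambda_j^p\|\Pi_jv\|^r .$$
So $V_v(v)\ge4\rho V(v)$ for all $v$, where $\rho=c\kappa^{-p}/(8J)$. On the event in (7), no block of $v$ shrinks by more than a factor 2. Hence, for all $u$ and $v$,
$$\mathbb EV_v\big((I-\eta(u)A)v\big)\ge\rho V(v). \tag{9}$$

*Step 2: gradient noise.* Fix one epoch and its starting point. Write $\eta_0=\eta_0^s$, and define $v_m$ using one extra gradient batch. With $e_k=v_k-\nabla P(w_k)$,
$$v_{k+1}=(I-\eta_kA)v_k+e_{k+1}-e_k,\qquad e_k=-\sum_{l<k}(H_{S(l,k)}-A)\,\eta_lv_l. \tag{10}$$
Here $H_S=b^{-1}\sum_{i\in S}H_i$. The set $S(l,k)$ is the gradient batch of iteration $l+1$ for MB-SARAH, and of iteration $k$ for mS2GD. In both cases it is independent of $\eta_lv_l$, and $\mathbb E\|(H_S-A)z\|^2\le\kappa^2\|z\|^2/b$ for fixed $z$.

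Put $a_k=\mathbb EV(v_k)$ and $a=\max_{k\le m}a_k$. By Jensen's inequality, (7) and $\eta_0\le1/\kappa$, we have $\mathbb E\|e_k\|^r\le mb^{-r/2}a$. Therefore
$$\mathbb EV(e_{k+1}-e_k)\le\vartheta a,\qquad\vartheta:=2Jmb^{-r/2}.$$
If $b=n$, then $e_k=0$ and we take $\vartheta=0$.

*Step 3: the recursion.* By (8), and by $\eta_0\le1/\kappa$ for $k=0$, we have $a_{k+1}\le a_k+\vartheta a$ for all $k$. In particular $a\le2a_0$ if $m\vartheta\le1/2$.

For $k\ge2$, the curvature batches defining $\eta_{k-1}$ are independent of $(v_{k-2},v_{k-1})$. So (9) and (10) give
$$\mathbb EV_{v_{k-1}}(v_k)\ge\rho a_{k-1}-\vartheta a\ge\rho a_k-2\vartheta a .$$
Inserting this in (8) gives $a_{k+1}\le(1-\rho)a_k+3\vartheta a$. Consequently
$$\mathbb E\|\nabla P(w_m)\|^r\le a_m+\vartheta a\le J\big(e^{-\rho(m-2)}+8m\vartheta\big)\|\nabla P(w_0)\|^r .$$
The factor is at most $1/4$ when $m\ge2+\rho^{-1}\log(8J)$ and either $b\ge(128J^2m^2)^{2/r}$ or $b=n$. These conditions hold for suitable $C_3,C_4$. Iterating over the epochs completes the proof. ∎

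### D. Proof of Corollary 2

For fixed $Q$, the steps are bounded by a deterministic constant. So within one epoch, all $\|v_k\|$ and $\|w_k-w_*\|$ are $O(\|v_0\|)$, uniformly over the batches.

As $\|v_0\|\to0$, every averaged Hessian of $f_i$ that occurs equals $H_i+o(1)$. The denominators in (3) are bounded below on unit vectors, so $\eta_k=\eta(v_{k-1})+o(1)$, where $\eta(\cdot)$ is computed from the $H_i$ and the same batches. Thus (10) holds with these model steps, up to remainders that are uniformly $o(\|v_0\|)$.

The remainders add $o(a_0)$ to the estimates of Appendix C. Hence there is a $\varrho>0$ such that $\mathbb E\|\nabla P(w_m)\|^r\le\frac12\|v_0\|^r$ whenever $\|v_0\|\le\varrho$.

Stop the process $2^s\|\nabla P(\widetilde w_s)\|^r$ when the gradient norm first exceeds $\varrho$. The stopped process is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $\delta^{-1}\|\nabla P(\widetilde w_0)\|^r\le\varrho^r$. On that event it is never stopped. ∎

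### E. Proof of Lemma 3

We average $U$ against $t^{-p-1}dt$. This device comes from the classical $\cos\pi\rho$ theorem for entire functions; see [3, 7]. The symbol $\mathbb E_{j,\omega}$ denotes averaging over uniform $j$ and $\omega$.

Let $X_k$ be the harmonic mean of the numbers $\theta nq_i$, $i\in S_k$. Put
$$X=\max\{X_1,X_2\},\qquad Z=\alpha X_1-(\alpha-1)X_2,\qquad G(z)=\Pr\nolimits_{i\sim Q}(\theta nq_i>z).$$
Since $h_i\ge1$, we always have $|\eta|\le\alpha X$ and $|Z|\le\alpha X$. If the batches miss group $j$, then $\eta=Z$.

*Step 1: smoothing.* If $\lambda$ is uniform on a subinterval of $[t,2t]$ of length $t/(B+1)$, then for every real $z$,
$$\mathbb E_\lambda\Lambda_r(1-\lambda z)\ge c\,\Lambda_r(1+t|z|)-C\min\{1,t|z|\}. \tag{11}$$
Indeed, if $t|z|\le1/4$, both $\Lambda_r$ terms are $O(t|z|)$. Otherwise $1-\lambda z$ is uniform on an interval of length $\ell=t|z|/(B+1)$, so
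$$\mathbb E_\lambda\log|1-\lambda z|\ge\log\frac{\ell}{2e}\ge\log\frac{1+t|z|}{10e(B+1)}.$$
Jensen's inequality and (2) then give (11).

For fixed batches and fixed $j$, some cell $l$ of group $j$ is missed. Varying $\omega_l$ moves $\lambda$ over such an interval and leaves $\eta$ unchanged. So (11) applies with $z=\eta$.

*Step 2: large weights are rare.* If some $\xi$ has $U(\xi)\ge1$, we can pass directly to the last paragraph of the proof, since $2\lambda/\kappa\le1$. So assume $U<1$ everywhere.

The batches miss a fraction $\varpi\ge1-B/N\ge1/2$ of the groups. Averaging $U$ over $j,\omega$ at $t=K$ and using (11), we obtain
$$\mathbb E\,\Lambda_r(1+K|Z|)\le C. \tag{12}$$

By exchangeability, with probability at least $2^{-B}G(z)^B$, all $B$ sampled weights exceed $z$ and none in $S_2$ exceeds any in $S_1$. On this event $Z\ge X_1>z$. So (12) implies
$$G(z)^B\le\frac{C}{\log(1+Kz)}. \tag{13}$$

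*Step 3: the effect of one step.* Define
$$\chi(z)=\min\{1,|z|\}^p,\qquad\Psi(z)=\mathbb E_\omega\int_1^\infty\Lambda_r(1-t\bar\omega z)\,t^{-p-1}dt .$$
We need three facts.

(a) $\Psi(z)\ge-C\chi(z)$ for all $z$. This follows from (11) and the bound $\int_1^\infty\min\{1,t|z|\}t^{-p-1}dt\le C\chi(z)$.

(b) For $z>0$, $\Psi(-z)$ increases with $z$ and is at least $c\chi(z)$. For the lower bound, restrict the integral to $t\ge1/z$.

(c) If $\tau'\in[0,1]$ and $F_{\tau',r}(p)>0$, then $\Psi(z)+\Psi(-\tau'z)\ge c\chi(z)$ for $z>0$, with $c$ depending also on $\tau'$.

To prove (c), let $g(x)=\Lambda_r(1-x)+\Lambda_r(1+\tau'x)$. On $[0,1)$ it is strictly concave, with $g(0)=0$ and $g'(0)\le0$. On $(1,\infty)$ it increases to infinity. So $g$ changes sign exactly once, from negative to positive.

Let $\mathcal G(z)=\int_z^\infty g(x)x^{-p-1}dx$. Lemma 1 gives $\mathcal G(0)>0$. By the sign pattern, $\mathcal G$ is continuous and positive on $[0,\infty)$. Also $z^p\mathcal G(z)\to\infty$ as $z\to\infty$. Hence $z^p\mathcal G(z)\ge c\chi(z)$. The left side of (c) equals $\mathbb E_\omega[(\bar\omega z)^p\mathcal G(\bar\omega z)]$, which proves (c).

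*Step 4: pairing forward and backward steps.* If $b_1\ne b_2$, let $X'$ be the $X_k$ of the larger batch and put $\overline\Psi=\Psi(Z)$. If $b_1=b_2$, let $X'=\min\{X_1,X_2\}$ and $\overline\Psi=\frac12[\Psi(Z)+\Psi(Z')]$, where $Z'$ is $Z$ with the batches exchanged. We claim that
$$\overline\Psi\ge c_*\chi(X)-C\chi(X'), \tag{14}$$
with $c_*>0$ independent of $N$.

Fix a small constant $\epsilon'>0$. If $X'>\epsilon'X$, then (14) follows from (a). If $X'\le\epsilon'X$, there are three cases.

- If $b_1<b_2$, then $Z\ge X$. Apply (c) with $\tau'=0$.
- If $b_1>b_2$, then $Z\le-(\alpha-1)X/2$. Apply (b).
- If $b_1=b_2$, then one of $Z,Z'$ equals some $z\in[X,\alpha X]$, and the other is at most $-(\tau-\epsilon')\alpha X\le-(\tau-\epsilon')z$. Apply (b) and (c) with $\tau'=\tau-\epsilon'$. This is allowed for small $\epsilon'$ because $F_{\tau,r}(p)>0$.

*Step 5: averaging.* Let $\mathcal I=\mathbb E_{j,\omega}\int_1^KU(j,t,\omega)\,t^{-p-1}dt$, and consider the contribution of fixed batches. By (11), the groups that are hit contribute at least $-C(B/N)\chi(X)$.

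For the missed groups, extend the integral to infinity. For $t\ge K$ we have $|1-\lambda Z|\le(2t/K)(1+K|Z|)$. By (2) and $r<p$, the added part is at most $CK^{-p}(1+\Lambda_r(1+K|Z|))$. Taking expectations and using (12),
$$\mathcal I\ge\mathbb E[\varpi\Psi(Z)]-\frac{CB}N\,\mathbb E\chi(X)-CK^{-p}. \tag{15}$$

The fraction $\varpi$ is unchanged when the batches are exchanged, so $\mathbb E[\varpi\Psi(Z)]=\mathbb E[\varpi\overline\Psi]$. No constant so far depends on $N$. Fix $N$ large enough that (14) and (15) give
$$\mathcal I\ge\frac{c_*}4\,\mathbb E\chi(X)-C\,\mathbb E\chi(X')-CK^{-p}. \tag{16}$$

A harmonic mean of at most $B$ numbers lies between their minimum and $B$ times their minimum. With $b_0=\min\{b_1,b_2\}$, this gives
$$\Pr(X>z)\ge G(z)^{b_0},\qquad\Pr(X'>Bz)\le G(z)^{b_0+1}.$$
Hence, for every $a>0$,
$$\mathbb E\chi(X')\le B^p\int_0^1pz^{p-1}G(z)^{b_0+1}dz\le B^p\big[(a/K)^p+G(a/K)\,\mathbb E\chi(X)\big].$$
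By (13), a large constant $a$ makes $G(a/K)$ as small as we wish. Then (16) gives $\mathcal I\ge-CK^{-p}$.

For uniform $Q$ we have $X=Z=\theta$, and $\theta\le C/K$ by (12). The same bound on $\mathcal I$ then follows from (15) and (a), for every $p\in(r,1)$.

*Step 6: choosing the parameter.* We have $2\lambda/\kappa\le t/K$, and
$$\int_1^K\frac tK\,t^{-p-1}dt\le\frac{K^{-p}}{1-p},\qquad\int_1^Kt^{-p-1}dt\ge c .$$
So the weighted average of $U-2\lambda/\kappa$ is at least $-CK^{-p}$.

In all cases, therefore, some $\xi$ satisfies $U(\xi)-2\lambda/\kappa>-C\kappa^{-p}$. The function $U$ is a finite sum over batches and is continuous wherever it is finite. So a nearby rational $\xi$ satisfies the same inequality. ∎

### F. Proof of Theorem 2

Start on the coordinate axis indexed by the $\xi$ of Lemma 3. The iterates stay on that axis. Each epoch multiplies the gradient by
$$(1-\lambda\eta_0^s)\prod_{k=1}^{m-1}(1-\lambda\eta_k),$$
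where the $\eta_k$ are independent copies of the scalar step $\eta$.

Put $x=\lambda/\kappa\le1/2$. Since $1-\lambda\eta_0^s\ge1-x$ and $m\ge2$, the ratio $\|\nabla P(\widetilde w_s)\|/\|\nabla P(\widetilde w_0)\|$ is at least a product of $s(m-1)$ independent copies of
$$\Xi=(1-x)\,|1-\lambda\eta| .$$

If $r>0$, then $(1-x)^{-r}\le1+2rx$, so Lemma 3 gives
$$\mathbb E\,\Xi^r=(1-x)^r\big(1+rU(\xi)\big)\ge1-C\kappa^{-p}.$$
For large $\kappa$, independence yields the first claim.

If $r=0$, then $\log(1-x)\ge-2x$ gives $\mathbb E\log\Xi\ge-C\kappa^{-p}$. The strong law of large numbers yields the second claim. ∎
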